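# Exact rates for fully connected deep neural networks in growing dimension, with consequences for doubly robust causal inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Bradic (2024) studied multi-stage causal estimators built from unpenalized, fully connected ReLU networks. For a $\beta$-smooth function of $q$ out of $p$ covariates, they bounded the squared error of each regression by $n^{-\beta/(\beta+q)}+(p/n)^{2\beta/(2\beta+q)}$, up to logarithms. We determine how far this can be improved. With their depth and width, the bound is sharp up to one logarithm, for every target in the class and every empirical risk minimizer. Retuning gives
$$n^{-2\beta/(2\beta+q)}+(p/n)^{4\beta/(4\beta+q)},$$
with no logarithm. Among networks of depth at least 4, width at least 36 and capacity $O(n)$, no choice of depth and width improves these exponents, even if it uses the data. For bounded or polynomial width, the lower bound matches up to a constant. The main tool is a two-sided bound on the out-of-sample error of every minimizer, valid for continuous covariates and unbounded weights. We apply it to conditional and dynamic treatment effects.

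## 1 Introduction

Observational studies record many covariates to make unconfoundedness credible, although few of them may matter for any one regression. Doubly robust methods reduce causal questions to a sequence of such regressions (Chernozhukov et al., 2018; Kennedy, 2023). These are often fitted by deep neural networks (DNNs) that are fully connected and have no penalty or variable selection. It is therefore important to know what the irrelevant covariates cost.

For a fixed number $p$ of covariates, the theory is well developed. Schmidt-Hieber (2020) obtained nearly minimax rates for sparse networks. Farrell et al. (2021) obtained a slower rate for fully connected ones, and Kohler and Langer (2021), Yang (2025) and Tang (2025) showed that other tunings are nearly minimax. Nagler (2026) removed the logarithms for suitable network classes. For growing $p$, Fan and Gu (2024) used a penalized selection layer.

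Zhang and Bradic (2024) treated the unpenalized, fully connected network with growing $p$. For a $\beta$-smooth function of $q$ coordinates, their Theorem 3.3 bounds the squared error by
$$w_{n,p}:=\Big(\frac{\log^8n}{n}\Big)^{\frac{\beta}{\beta+q}}+\Big(\frac{p\log^5n}{n}\Big)^{\frac{2\beta}{2\beta+q}}.\tag{1.1}$$
This rate enters their results on the conditional average treatment effect (CATE) and the dynamic treatment effect (DTE). It is much slower than the minimax rate, which is $n^{-2\beta/(2\beta+q)}$ for $p\le n$ (Yang and Tokdar, 2015). The gap could come from the proof, from the tuning, or from the method itself.

We separate these three causes. The proof loses exactly one factor of $\log n$ when $p\le n^{1-a}$ for a constant $a>0$ (Theorem 3.2). Better tuning gives
$$w^*_{n,p}:=n^{-\frac{2\beta}{2\beta+q}}+(p/n)^{\frac{4\beta}{4\beta+q}},\tag{1.2}$$
and the remaining gap belongs to the method (Theorem 3.3). For example, take $\beta=q$ and $p=\sqrt n$, and ignore logarithms. Their estimator has squared error $n^{-1/3}$, the best tuning has $n^{-2/5}$, and the minimax rate is $n^{-2/3}$.

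Both results follow from Theorem 3.1. For depth $L$ and bounded or polynomial width $H$, it identifies the estimation error of *every* empirical risk minimizer, up to constants, as
$$LH(p+LH)\log H\,/\,n.$$
Thus the cost of each irrelevant covariate grows with the depth, although the covariate enters only the first layer.

Up to logarithms, the upper bound (1.2) follows from Theorem 3.1 of Zhang and Bradic (2024) and known approximation results. The lower bounds are our main contribution, and two papers are closest to them. In fixed dimension, Fan et al. (2024) proved worst-case lower bounds, up to logarithms, by constructing a network that is far from the truth and has smaller empirical loss. For convex classes, Kur and Rakhlin (2021) bounded the error of least squares from below by comparing the complexity of the class with that of a population ball around the truth.

We use both ideas. The difficulty is that a network with unbounded weights can fit noise with thin spikes, which lower the empirical loss and hardly affect the population error. We show that networks near the truth cannot lower the loss enough to be minimizers. This requires a construction and a counting bound that agree up to constants in $p$, $L$ and $H$. To our knowledge, neither this two-sided bound nor a lower bound with the second exponent in (1.2) has appeared before.

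### 1.1 Organization

Section 2 describes the regression problem, and Section 3 states the main results. Sections 4 and 5 treat the CATE and the DTE. Section 6 discusses the limits of the results. Proofs are in the Supplement.

### 1.2 Notation

We write $\|f\|^2=E_{\mathbf X}f^2(\mathbf X)$ for a new observation $\mathbf X$, $\|f\|_\infty$ for the supremum over $[-1,1]^p$, and $u_+=\max(u,0)$. The symbol $|\cdot|$ denotes Euclidean norm, cardinality or Lebesgue measure.

Positive constants $c,C$ may change between occurrences. They depend only on the fixed quantities $A,B,M,\kappa,\sigma,\beta,q$ introduced below and on constants in the hypotheses. They never depend on $n,p,L,H$. The relation $a\asymp b$ means $cb\le a\le Cb$.

## 2 The regression step in multi-stage learning

Let $\mathbf Z_i=(\mathbf X_i,Y_i)$, $i\le n$, be i.i.d., with $\mathbf X_i\in[-1,1]^p$ and $p\le n$. Each stage of a multi-stage estimator has this form after conditioning on the earlier training folds and on membership of the relevant treatment group. Outcomes are fitted with the square loss and propensity scores with the logistic loss.

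**Assumption 1 (Loss and boundedness).** One of the following holds.

(a) $\ell(y,u)=(y-u)^2$, $|Y|\le B$, and $f^0(\mathbf X)=E(Y\mid\mathbf X)$.

(b) $\ell(y,u)=\log(1+e^u)-yu$, $Y\in\{0,1\}$, and $f^0(\mathbf X)=\operatorname{logit}P(Y=1\mid\mathbf X)$ satisfies $|f^0|\le B$.

The next assumption is used only for lower bounds.

**Assumption 2 (Nondegeneracy).** (a) The density of $\mathbf X$ is at most $\kappa^p$, and the density of its first coordinate lies in $[1/\kappa,\kappa]$ on $[-1,1]$. (b) $\operatorname{Var}(Y\mid\mathbf X)\ge\sigma^2>0$.

Part (a) covers the uniform law and allows dependent coordinates.

Fix $\beta>0$, an integer $q\le p$, and $M>0$. Let $\mathcal H$ consist of the functions $f(\mathbf x)=f_Q(\mathbf x_Q)$ such that $|Q|=q$, $\|f\|_\infty\le M$, and $f_Q$ lies in the unit ball of the Hölder space $W^{\beta,\infty}([-1,1]^q)$.

## 3 Fully connected DNNs in growing dimension

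### 3.1 Construction of the estimator

Let $\mathcal F(L,H)$ be the functions on $[-1,1]^p$ computed by fully connected ReLU networks with $L$ hidden layers of $H$ units and arbitrary real weights. As in Zhang and Bradic (2024), the loss is minimized over
$$\mathcal G(L,H):=\{f\in\mathcal F(L,H):\|f\|_\infty\le2M\}.$$
Define
$$V:=LH(p+LH)\log H,\qquad s:=3+\log(n/p),\qquad \gamma:=1+\frac{\min\{s,\,H+s/L\}}{\log H}.$$
We call $V$ the *capacity*. The factor $\gamma$ is bounded for *wide* networks, with $H\ge(n/p)^c$. It is also bounded for *narrow* networks, with $H\le C$ and $L\ge cs$.

A pair $(L,H)$ is *admissible* if $L\ge4$, $H\ge36$ and $V\le An$, where $A\ge1$ is any fixed constant. The last condition follows from the requirement $WL\log W=O(n)$ of Zhang and Bradic, where $W$ counts the weights. Some such condition is necessary, because much larger networks have both good and bad interpolants (Mücke and Steinwart, 2019).

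A *fit* is any $\hat f\in\mathcal G(L,H)$ with
$$\sum_{i=1}^n\ell\{Y_i,\hat f(\mathbf X_i)\}\le\inf_{f\in\mathcal G(L,H)}\sum_{i=1}^n\ell\{Y_i,f(\mathbf X_i)\}+c_0V.$$
Here $c_0\in(0,1]$ is a small constant fixed in the proof of Theorem 3.1(b). The upper bounds allow $c_0=1$. Fits always exist, and every exact minimizer is a fit.

### 3.2 The error of every fit

Define the approximation error of a network of half the width by
$$\epsilon^2:=\inf\big\{\|f-f^0\|^2:f\in\mathcal F(L,\lfloor H/2\rfloor),\ \|f\|_\infty\le3M/2\big\}.$$

**Theorem 3.1.** *Let Assumption 1 hold and let $(L,H)$ be admissible.*

*(a) With probability at least $1-2e^{-V}$, every fit satisfies*
$$\|\hat f-f^0\|^2\le C\big(\epsilon^2+\gamma V/n\big).$$

*(b) Suppose also that Assumption 2 holds, $LH\ge C$ and $\epsilon^2\le cV/n$. With probability at least $1-4e^{-cV}$, every fit satisfies*
$$\|\hat f-f^0\|^2\ge e^{-C\gamma}\,V/n.$$

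**Remark 1 (Choice among minimizers).** For wide or narrow networks that approximate $f^0$ well, both bounds have order $V/n$. No rule for choosing among minimizers improves this order. This includes the minimum-norm rule, and even a rule that knows $f^0$.

The two cases of Theorem 3.3 of Zhang and Bradic (2024) use the tuning
$$L\asymp\log n,\qquad H\asymp w_{n,p}^{-q/(2\beta)}\log^2n.\tag{3.1}$$

**Theorem 3.2.** *Let Assumptions 1 and 2 hold, let $p\le n^{1-a}$ for a constant $a>0$, and use (3.1). For every $f^0\in\mathcal H$, with probability tending to one uniformly in $f^0$, every fit satisfies*
$$\|\hat f-f^0\|^2\asymp w_{n,p}/\log n.$$

**Remark 2 (The slow exponents are attained).** The theorem applies even to $f^0=0$. Neither exponent in (1.1) is therefore an artifact of the analysis.

### 3.3 The best rate over depth and width

Write $w^*=w^*_{n,p}$.

**Theorem 3.3.** *Let $q\le p\le n$ and $n\to\infty$.*

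*(a) Let Assumption 1 hold, and suppose $\|f^0-f\|\le r$ for some $f\in\mathcal H$. There are constants $L_0,H_0$ such that, for*
$$H=H_0,\qquad L_0\le L\asymp(w^*)^{-q/(4\beta)},\tag{3.2}$$
*every fit satisfies $\|\hat f-f^0\|^2\le C(w^*+r^2)$ with probability tending to one.*

*(b) For every $\Gamma\ge1$, possibly depending on $n$, there is $f^0\in\mathcal H$, a function of the first $q$ coordinates, with the following property. Let Assumptions 1 and 2(b) hold with this $f^0$, and let the density of $\mathbf X$ relative to the uniform law lie in $[1/2,2]$. With probability tending to one,*
$$\|\hat f-f^0\|^2\ge e^{-C\Gamma}w^*$$
*holds simultaneously for all fits of all admissible pairs $(L,H)$ with*
$$\min(s,H)\le\Gamma\log H.\tag{3.3}$$
*The same $f^0$ can be used for all sample sizes $n'\ge p$ within a fixed factor of $n$.*

**Remark 3 (Optimal tuning).** A constant $\Gamma$ covers all widths $H\le C$ and $H\ge(n/p)^c$, at every admissible depth. On that range the best worst-case rate is exactly $w^*$.

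The choice $\Gamma=s/\log s$ makes (3.3) hold for every width. It gives the lower bound $(w^*)^{1+o(1)}$ when $p=o(n)$, and a constant when $p\asymp n$. Since the bound is simultaneous, it also holds when $(L,H)$ is chosen by cross-validation or by an oracle.

**Remark 4 (Dimension thresholds).** Uniform consistency over $\mathcal H$ is attainable with admissible networks if and only if $p=o(n)$. The previous sufficient condition was $p=o(n/\log^5n)$. With bounded or polynomial width, the minimax rate is attainable if and only if $p=O(n^{q/(4\beta+2q)})$.

## 4 Consequences for heterogeneous treatment effects

### 4.1 The doubly robust estimator

We observe $N=2n$ copies of $(\mathbf S,T,Y)$, with $\mathbf S\in[-1,1]^d$, $d\le n$, and binary $T$. Let $\pi^0=P(T=1\mid\mathbf S)$ and $\mu_t^0=E(Y\mid\mathbf S,T=t)$. Under consistency and ignorability, the CATE is $\theta=\mu_1^0-\mu_0^0$.

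Algorithm 1 of Zhang and Bradic (2024) estimates these nuisance functions on one half of the sample. On the other half, it fits a network to
$$\hat Y=\hat\mu_1-\hat\mu_0+\frac{T(Y-\hat\mu_1)}{\hat\pi}-\frac{(1-T)(Y-\hat\mu_0)}{1-\hat\pi}.$$
Exchanging the halves gives two fits $\hat\theta^1,\hat\theta^2$, and $\hat\theta$ is their average.

### 4.2 Upper and lower bounds

**Assumption 3 (First stage).** We have $0<\hat\pi<1$. The quantities $|Y|$ and $|\hat\mu_t|$, and the reciprocals of $\pi^0,1-\pi^0,\hat\pi,1-\hat\pi$, are bounded by a constant. For $t=0,1$,
$$\|(\hat\mu_t-\mu_t^0)(\hat\pi-\pi^0)\|^2=O_p(\delta_N^4).$$

**Theorem 4.1.** *Let Assumption 3 hold.*

*(a) If $\theta$ is within distance $r_N$ of $\mathcal H$ in the norm $\|\cdot\|$, the tuning (3.2) gives*
$$\|\hat\theta-\theta\|^2=O_p(w^*_{N,d}+r_N^2+\delta_N^4).$$

*(b) Suppose $\theta\in\mathcal H$, $\mathbf S$ satisfies Assumption 2(a), and $\operatorname{Var}(Y\mid\mathbf S,T)\ge\sigma^2$. Let $d\le N^{1-a}$ and $\delta_N^4=o(w_{N,d}/\log N)$. With the tuning (3.1) and probability tending to one,*
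$$\|\hat\theta^j-\theta\|^2\asymp w_{N,d}/\log N,\qquad j=1,2.$$

*(c) For every $\Gamma\ge1$ there is a randomized experiment with $\theta\in\mathcal H$ that has the following property. Suppose the true nuisance functions are used. Apply to each half the same measurable rule for choosing an admissible pair satisfying (3.3), and a fit. Then, for large $N$,*
$$E\|\hat\theta-\theta\|^2\ge e^{-C\Gamma}w^*_{N,d}.$$

Thus $w_{N,d}$ in their Theorem 4.2 can be replaced by $w^*_{N,d}$. Even exact knowledge of the nuisance functions does not improve the new exponents.

## 5 Consequences for dynamic treatment effects

### 5.1 The sequential estimator

We now observe $N$ copies of $(\mathbf S_1,T_1,\mathbf S_2,T_2,Y)$. The outcome is bounded, $\bar{\mathbf S}_2=(\mathbf S_1,\mathbf S_2)\in[-1,1]^{\bar d}$, and $\mathbf S_1$ has at least $q$ coordinates. Define
$$\pi^0=P(T_1=1\mid\mathbf S_1),\qquad \rho^0=P(T_2=1\mid\bar{\mathbf S}_2,T_1=1),$$
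$$\nu^0=E(Y\mid\bar{\mathbf S}_2,T_1=T_2=1),\qquad \mu^0=E(\nu^0\mid\mathbf S_1,T_1=1).$$
Under consistency, sequential ignorability and overlap, $\theta=E\{Y(1,1)\}$ is the mean of
$$\psi=\mu^0+\frac{T_1(\nu^0-\mu^0)}{\pi^0}+\frac{T_1T_2(Y-\nu^0)}{\pi^0\rho^0}.$$

Algorithms 2 and 3 and Example 7 of Zhang and Bradic (2024) fit $\nu^0$ by least squares and the two propensity scores by the logistic loss. They fit $\mu^0$ by regressing $\hat\nu+T_2(Y-\hat\nu)/\hat\rho$ on $\mathbf S_1$, with a further sample split. The estimator $\hat\theta$ is the cross-fitted average of the estimated $\psi$, with a fixed number of folds. Below, each error is measured in the treatment group used for that fit.

### 5.2 The range of valid inference

**Theorem 5.1.** *Let $\bar d=o(N)$.*

*(a) Suppose that $\nu^0$, $\mu^0$, $\operatorname{logit}\pi^0$ and $\operatorname{logit}\rho^0$ belong to $\mathcal H$ in their respective dimensions, and that $\operatorname{Var}(\psi)\ge c$. Use (3.2) for every network. If*
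$$\beta>q/2\qquad\text{and}\qquad\bar d=o\big(N^{1/2-q/(8\beta)}\big),\tag{5.1}$$
*then $\sqrt N(\hat\theta-\theta)/\sqrt{\operatorname{Var}(\psi)}$ converges in distribution to a standard normal.*

*(b) For every $\Gamma\ge1$ there is a distribution in this model such that, with probability tending to one,*
$$\|\hat\nu-\nu^0\|\,\|\hat\rho-\rho^0\|\ge e^{-C\Gamma}w^*_{N,\bar d}$$
*for all fits of all admissible pairs satisfying (3.3).*

**Remark 5 (The product-rate condition).** The rate (1.1) requires $\beta>q$ and, up to logarithms, $\bar d=o(N^{1/2-q/(4\beta)})$. Condition (5.1) relaxes both requirements, and it is equivalent to $w^*_{N,\bar d}=o(N^{-1/2})$.

For bounded or polynomial widths, (5.1) is therefore necessary and sufficient for some tuning to meet the usual product-rate conditions throughout the model. Part (b) concerns those conditions. It does not assert that $\hat\theta$ is non-normal whenever they fail.

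## 6 Discussion

The exponent $4\beta/(4\beta+q)$ comes from a trade-off in the number $LH$ of hidden units. They reduce the squared approximation error to order $(LH)^{-4\beta/q}$. They also let the network fit the noise in about $LH(p+LH)$ observations. Theorem 3.1 shows that every minimizer incurs the corresponding error out of sample.

Two gaps remain. For widths that are unbounded but subpolynomial, we determine the exponents but not the exact order. The loss comes from the factor $\gamma$, which reflects the gap between known upper and lower bounds on the VC dimension (Bartlett et al., 2019). Depths below 4 and widths below 36 are not covered.

The lower bounds concern near-global minimizers of the unpenalized loss. They do not apply to early stopping, penalties or variable selection. They show that some change to the procedure is needed to reach the minimax rate once $p$ exceeds $n^{q/(4\beta+2q)}$ by a polynomial factor.

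## References

Anthony, M. and Bartlett, P. L. (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.

Banaszczyk, W. (1993). New bounds in some transference theorems in the geometry of numbers. *Math. Ann.* 296.

Bartlett, P. L., Harvey, N., Liaw, C. and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *J. Mach. Learn. Res.* 20.

Bobkov, S. G. and Chistyakov, G. P. (2014). Bounds on the maximum of the density for sums of independent random variables. *J. Math. Sci.* 199.

Catoni, O. (2007). *PAC-Bayesian Supervised Classification*. IMS Lecture Notes 56.

Chernozhukov, V. et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21.

Daubechies, I., DeVore, R., Foucart, S., Hanin, B. and Petrova, G. (2022). Nonlinear approximation and (deep) ReLU networks. *Constr. Approx.* 55.

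Fan, J. and Gu, Y. (2024). Factor augmented sparse throughput deep ReLU neural networks for high dimensional regression. *J. Amer. Statist. Assoc.* 119.

Fan, J., Gu, Y. and Zhou, W.-X. (2024). How do noise tails impact on deep ReLU networks? *Ann. Statist.* 52.

Farrell, M. H., Liang, T. and Misra, S. (2021). Deep neural networks for estimation and inference. *Econometrica* 89.

Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.* 18.

Kennedy, E. H. (2023). Towards optimal doubly robust estimation of heterogeneous causal effects. *Electron. J. Stat.* 17.

Kohler, M. and Langer, S. (2021). On the rate of convergence of fully connected deep neural network regression estimates. *Ann. Statist.* 49.

Kur, G. and Rakhlin, A. (2021). On the minimal error of empirical risk minimization. arXiv:2102.12066.

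Mücke, N. and Steinwart, I. (2019). Empirical risk minimization in the interpolating regime with application to neural network learning. arXiv:1905.10686.

Nagler, T. (2026). Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* 48.

Siegel, J. W. (2023). Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. *J. Mach. Learn. Res.* 24.

Tang, Z. (2025). New approximation results and optimal estimation for fully connected deep neural networks. arXiv:2512.09853.

Telgarsky, M. (2016). Benefits of depth in neural networks. *Conference on Learning Theory*.

Yang, Y. (2025). On the optimal approximation of Sobolev and Besov functions using deep ReLU neural networks. arXiv:2409.00901.

Yang, Y. and Tokdar, S. T. (2015). Minimax-optimal nonparametric regression in high dimensions. *Ann. Statist.* 43.

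Zhang, Y. and Bradic, J. (2024). Causal inference through multi-stage learning and doubly robust deep neural networks. arXiv:2407.08560.

---

# Supplement

Define
$$\xi_f(\mathbf Z):=\ell\{Y,f^0(\mathbf X)\}-\ell\{Y,f(\mathbf X)\},\qquad S_n(f):=\sum_{i=1}^n\xi_f(\mathbf Z_i).$$
A fit maximizes $S_n$ up to $c_0V$. On bounded intervals, both losses are Lipschitz and have second derivatives bounded above and away from zero. Hence there is a constant $G\ge1$ such that
$$|\xi_f|\le G,\qquad|\xi_f-\xi_{f'}|\le G|f-f'|(\mathbf X),\qquad G^{-1}\|f-f^0\|^2\le-E\xi_f\le G\|f-f^0\|^2\tag{S.1}$$
for all $f,f'$ bounded by $\max(B,2M)$. In particular, $E\xi_f^2\le G^2\|f-f^0\|^2$.

Admissibility gives $LH\le An/p$, and so $\log(LH)\le Cs$.

On the cube, one ReLU unit can carry any affine function of the previous layer after a large constant is added. Thus $\mathcal F(L,H)$ increases with both $L$ and $H$.

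## A Proof of the results in Section 3

### A.1 Auxiliary lemmas

The first two lemmas limit how much a network near $f^0$ can lower the empirical loss.

**Lemma S.1.** *Consider networks with $d$ inputs, depth $L$ and width $H$. Their number $W$ of parameters satisfies $d\le W\le3H(d+LH)$. For any $m$ pairs $(\mathbf x_i,t_i)$, the logarithm of the number of vectors $(1\{f(\mathbf x_i)>t_i\})_{i\le m}$ is at most*
$$CW\min\big[L\{u+\log(LH)\},\ LH+u\big],\qquad u:=\log(e+m/W).$$

**Lemma S.2.** *Let Assumption 1 hold and let $(L,H)$ be admissible. For all $\lambda,t>0$, with probability at least $1-e^{-t}$, every $f\in\mathcal G(L,H)$ satisfies*
$$\lambda S_n(f)\le nE(e^{\lambda\xi_f}-1)+C_1\gamma V+\frac{C_1\lambda V}{\log\log(LH)}+t.$$
*The constant $C_1$ does not depend on $\lambda$ or $t$.*

The next three lemmas construct a network that lowers the loss by a multiple of $V$.

**Lemma S.3.** *Fix $\eta\in(0,1/4)$ and $\kappa_1\ge1$. There are $m_0$ and $C_2$, depending only on these two numbers, with the following property. Let $m\ge m_0$, and let $\mathbf U_1,\dots,\mathbf U_m\in[-1,1]^d$ be independent with densities at most $\kappa_1^d$. With probability at least $1-e^{-\eta^2m/4}$, for every $\mathbf y\in\mathbb R^m$ there is $\boldsymbol\alpha\in\mathbb R^d$ such that*
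$$|\boldsymbol\alpha^\top\mathbf U_i|\le e^{C_2m/d}\quad\text{and}\quad\operatorname{dist}(\boldsymbol\alpha^\top\mathbf U_i-y_i,\mathbb Z)\le2\eta$$
*for all but at most $3\eta m$ indices.*

Let $\tau(u):=1-4\operatorname{dist}(u-1/4,\mathbb Z)$. This function has period one, is 4-Lipschitz, and equals $4u$ on $[-1/4,1/4]$.

**Lemma S.4.** *Let $h\ge2$ and $k\ge1$ be integers, and let $\mathcal X\subset[-1,1]^p$ be finite. Let $I_1<\dots<I_J$ be disjoint open intervals and $u_1,\dots,u_J$ affine functions. Suppose that either (i) $J\le h$, or (ii) $J\le kh^2$ and every $u_j$ depends only on $x_1$. Then there is $g\in\mathcal F(4k,9h)$ with $\|g\|_\infty\le1$ such that, for $\mathbf x\in\mathcal X$,*
$$g(\mathbf x)=\begin{cases}0,&x_1\notin\bigcup_jI_j,\\ \tau\{u_j(\mathbf x)\},&x_1\in I_j\text{ and }|u_j(\mathbf x)|\le h^k/4.\end{cases}$$

**Lemma S.5.** *Let Assumptions 1 and 2 hold, and let $(L,H)$ be admissible with $LH\ge C$. There is $c_1>0$ with the following property. For each fixed $\bar f\in\mathcal F(L,\lfloor H/2\rfloor)$ with $\|\bar f\|_\infty\le3M/2$, with probability at least $1-2e^{-cV}$,*
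$$\sup_{f\in\mathcal G(L,H)}S_n(f)\ge S_n(\bar f)+4c_1V.$$

### A.2 Proof of the auxiliary lemmas

**Proof of Lemma S.1.** The two arguments are those of Bartlett et al. (2019) and Goldberg and Jerrum (1995). The bounds on $W$ follow from
$$W=H(d+1)+(L-1)H(H+1)+H+1.$$
Any $r$ polynomials of degree at most $D$ in $W$ variables have at most $2\{2eD(1+r/W)\}^W$ patterns of positivity. This is Theorem 8.3 of Anthony and Bartlett (1999), after padding the list with $W$ zero polynomials.

Fix the on/off states of all earlier layers at the $m$ points. The at most $mH$ pre-activations of the next layer are then polynomials of degree at most $L+1$ in the parameters. Multiplying over the hidden layers and the output gives at most
$$\big[2\{2e(L+1)(1+mH/W)\}^W\big]^{L+1}$$
vectors. This proves the first bound.

For the second bound, consider each point and each of the $2^{LH}$ possible assignments of states. List the resulting $LH$ pre-activation polynomials, together with the output minus $t_i$. The signs of these $m2^{LH}(LH+1)$ polynomials determine the actual states layer by layer, and then the vector. One application of the polynomial bound finishes the proof. ∎

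**Proof of Lemma S.2.** We use a large exchangeable ghost sample, as in Catoni (2007). Put $K=\lceil e^{3G\lambda}n/p\rceil$. Let $\mathbf Z_{ij}$, $i\le n$, $j\le K$, be i.i.d. with $\mathbf Z_{i1}=\mathbf Z_i$. For $\mathbf j\in\{1,\dots,K\}^n$, define
$$\Phi_f(\mathbf j)=\lambda\sum_i\xi_f(\mathbf Z_{ij_i})-\frac1K\sum_{i,j}\big(e^{\lambda\xi_f(\mathbf Z_{ij})}-1\big).$$
Fix the array and $f$, and put $a_i=K^{-1}\sum_je^{\lambda\xi_f(\mathbf Z_{ij})}$. The average of $e^{\Phi_f(\mathbf j)}$ over $\mathbf j$ equals $\prod_ia_ie^{1-a_i}$, which is at most one.

Compare each $f\in\mathcal G(L,H)$, at the $nK$ points, with the thresholds $r/K$ for integers $|r|\le\lceil2MK\rceil$. Let $\mathcal N$ be the largest possible number of resulting patterns. Two functions with the same pattern differ by at most $1/K$ on the array. By (S.1), their values of $\Phi$ differ by at most $2\lambda Ge^{\lambda G}n/K$.

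Choose one function per pattern and sum the preceding bound over them. The law of $\sup_f\Phi_f(\mathbf j)$ does not depend on $\mathbf j$, so
$$E\sup_fe^{\Phi_f(1,\dots,1)}\le\mathcal N\exp(2\lambda Ge^{\lambda G}n/K).$$
The suprema are measurable because the class is separable in $\|\cdot\|_\infty$. Moreover,
$$E\{\Phi_f(1,\dots,1)\mid\mathbf Z_1,\dots,\mathbf Z_n\}\ge\lambda S_n(f)-nE(e^{\lambda\xi_f}-1)-e^{\lambda G}n/K.$$
Our choice of $K$ gives $(1+2\lambda G)e^{\lambda G}n/K\le p$. Conditional Jensen and Markov inequalities now show that, with probability at least $1-e^{-t}$,
$$\sup_f\big\{\lambda S_n(f)-nE(e^{\lambda\xi_f}-1)\big\}\le\log\mathcal N+p+t.$$

It remains to bound $\mathcal N$. Apply Lemma S.1 with $m\le CnK^2$ and $W\ge p$, so that $u\le C(s+\lambda)$. Since $WL\le3V/\log H$,
$$\log\mathcal N\le\frac{CV}{\log H}\min\{s+\lambda,\ H+(s+\lambda)/L\}.$$
If $H+s/L\le s$, use the second term and $L\log H\ge\log(LH)$. Otherwise $H\ge3s/4\ge c\log(LH)$, and we use the first term and $\log H\ge c\log\log(LH)$. In both cases,
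$$\log\mathcal N\le C\gamma V+C\lambda V/\log\log(LH).$$
Finally, $p\le V$. ∎

**Proof of Lemma S.3.** If $m\le d$, the vectors are almost surely linearly independent, and we solve $\boldsymbol\alpha^\top\mathbf U_i=y_i-\lfloor y_i\rfloor$. Let $m>d$, and let $\mathbf U$ be the matrix with rows $\mathbf U_i^\top$. We use a Fourier argument in the spirit of Banaszczyk (1993).

*Step 1: a random point of the torus.* Choose $\delta>0$ so that at most $e^{\eta^2m/4}$ vectors $\mathbf a\in\mathbb Z^m$ satisfy $|\mathbf a|\le\delta\sqrt m$. This is possible uniformly in $m$, because their number is at most $(e^{\delta}\sum_{r\in\mathbb Z}e^{-r^2/\delta})^m$. Put
$$R=(\kappa_1/\delta)(2\eta)^{-m/d}.$$
Independently draw $\boldsymbol\alpha\sim N(0,R^2I_d/d)$ and $\mathbf z$ uniform on $[-\eta,\eta]^m$. Given $\mathbf U$, let $\varphi$ be the density of $\mathbf U\boldsymbol\alpha+\mathbf z$ on the torus $(\mathbb R/\mathbb Z)^m$. By Parseval's identity,
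$$\int\varphi^2=\sum_{\mathbf a\in\mathbb Z^m}b_{\mathbf a}^2\exp\big(-4\pi^2R^2|\mathbf U^\top\mathbf a|^2/d\big).$$
Here the Fourier coefficients $b_{\mathbf a}$ of the law of $\mathbf z$ are real, with $|b_{\mathbf a}|\le1$ and $\sum b_{\mathbf a}^2=(2\eta)^{-m}$.

*Step 2: its density has small norm.* Write $\mathsf M(\boldsymbol\zeta)$ for the essential supremum of the density of $\boldsymbol\zeta$. Bobkov and Chistyakov (2014) proved that independent random vectors in $\mathbb R^d$ satisfy
$$\mathsf M\Big(\sum_i\boldsymbol\zeta_i\Big)^{-2/d}\ge e^{-1}\sum_i\mathsf M(\boldsymbol\zeta_i)^{-2/d}.$$
For $\mathbf a\ne0$, the density of $\mathbf U^\top\mathbf a=\sum_ia_i\mathbf U_i$ is therefore at most $(\sqrt e\,\kappa_1/|\mathbf a|)^d$. A Gaussian integral gives
$$E\exp\big(-4\pi^2R^2|\mathbf U^\top\mathbf a|^2/d\big)\le\Big(\frac{\kappa_1\sqrt d}{R|\mathbf a|}\Big)^d.$$
This is at most $(2\eta)^m$ when $|\mathbf a|>\delta\sqrt m$. Hence $E\int\varphi^2\le e^{\eta^2m/4}+1$. By Markov's inequality, $\int\varphi^2\le2e^{\eta^2m/2}$ with the probability stated in the lemma. Fix such a matrix $\mathbf U$.

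*Step 3: from many targets to all targets.* Consider the compact set
$$\mathcal A=\big\{\mathbf v+\mathbf z\bmod1:\ \mathbf v\in\operatorname{range}(\mathbf U),\ |\mathbf v|^2\le2R^2m,\ \mathbf z\in[-\eta,\eta]^m\big\}.$$
Since $E_{\boldsymbol\alpha}|\mathbf U\boldsymbol\alpha|^2\le R^2m$, we have $\int_{\mathcal A}\varphi\ge1/2$. The Cauchy–Schwarz inequality gives $|\mathcal A|\ge e^{-\eta^2m/2}/8$.

Let $\mathcal A'$ consist of the points that differ from a point of $\mathcal A$ in at most $\eta m$ coordinates. Let $\bar h$ be the mean Hamming distance from a uniform point to $\mathcal A$. The bounded-differences inequality, applied to both tails, gives
$$|\mathcal A|(1-|\mathcal A'|)\le\exp\big[-2\{\bar h^2+(\eta m-\bar h)_+^2\}/m\big]\le e^{-\eta^2m}.$$
Thus $|\mathcal A'|>1/2$ for $m\ge m_0$. For any $\mathbf y$, the sets $\mathcal A'$ and $\mathbf y-\mathcal A'$ intersect, so $\mathbf y\in\mathcal A'+\mathcal A'$.

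Consequently there is $\mathbf v\in\operatorname{range}(\mathbf U)$ with $|\mathbf v|^2\le8R^2m$ and $\operatorname{dist}(v_i-y_i,\mathbb Z)\le2\eta$ outside at most $2\eta m$ coordinates. At most $\eta m$ coordinates have $|v_i|>R\sqrt{8/\eta}$. Since $m>d$, this threshold is at most $e^{C_2m/d}$. ∎

**Proof of Lemma S.4.** We first build a network $\phi$ that, on $\mathcal X$, equals $u_j$ when $x_1\in I_j$ and equals zero otherwise. Choose $[a_j,b_j]\subset I_j$ containing the first coordinates of all points of $\mathcal X$ that fall in $I_j$.

*Case (i).* The first layer computes $u_j$ and $D_j=(a_j-x_1)_++(x_1-b_j)_+$, using $3J$ units. For sufficiently large $Q$, the second layer gives
$$\phi=\sum_j\big\{(u_j-QD_j)_+-(-u_j-QD_j)_+\big\}.$$

*Case (ii).* We use the two-layer device of Daubechies et al. (2022). Extend $u_j$ from $[a_j,b_j]$ to a compactly supported, continuous, piecewise linear function with four knots in $I_j$. Group these functions into consecutive runs of at most $h$. The sum over run $r$ has the form
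$$\sum_{l\le4h}c_{rl}(x_1-t_{rl})_+$$
and vanishes outside a closed interval $E_r$. The intervals $E_r$ are disjoint.

Take at most $h$ runs. Place first-layer units with knots at both ends of each $E_r$ and just outside them. Linear combinations of these $4h$ units can equal any prescribed affine function on each $E_r$, while vanishing at all other points of $\mathcal X$. Let $\chi_l^\pm$ be the combination equal to $(\pm c_{rl})_+(x_1-t_{rl})$ on $E_r$. Then
$$\sum_{l\le4h}\big\{(\chi_l^+)_+-(\chi_l^-)_+\big\}$$
agrees on $\mathcal X$ with the sum over these runs. Stack $k$ such two-layer modules, with two further units carrying $x_1$ and the running sum. This gives $\phi\in\mathcal F(2k,8h+2)$.

*The periodic function.* We use the sawtooth construction of Telgarsky (2016). Put $z(u)=\operatorname{dist}(u,2\mathbb Z)$. On $[0,1]$, the map $v\mapsto z(hv)$ needs $h$ units, and $z\{hz(u)\}=z(hu)$. Hence $k$ layers compute $z(h^kv)$ on $[0,1]$.

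One layer of four units computes $v=\min\{1,|2\phi-1/2|/h^k\}$. Set $g=1-2z(h^kv)$. Then $|g|\le1$, and $g=\tau(\phi)$ whenever $|\phi|\le h^k/4$. In particular, $g=0$ where $\phi=0$. The depth is at most $3k+1\le4k$, and the width is at most $9h$. ∎

**Proof of Lemma S.5.** *Step 1: the improvement available at one point.* Define
$$\Delta_i=\max_{|v|\le1}\big[\ell\{Y_i,\bar f(\mathbf X_i)\}-\ell\{Y_i,\bar f(\mathbf X_i)+Mv/2\}\big]\in[0,C],$$
and let $v_i$ attain the maximum. We claim that $E(\Delta_i\mid\mathbf X_i)\ge c_2$ for a constant $c_2>0$.

For the square loss, the choice $v=\{Y_i-\bar f(\mathbf X_i)\}/(B+2M)$ gives $\Delta_i\ge c\{Y_i-\bar f(\mathbf X_i)\}^2$, and Assumption 2(b) applies. For the logistic loss, the choice $v=2Y_i-1$ gives $\Delta_i\ge M/\{2(1+e^{2M})\}$.

Fix $\eta<1/4$ with $7GM\eta\le c_2/4$. Take $C_2$ from Lemma S.3 with $\kappa_1=\kappa^2$.

*Step 2: blocks.* Put $k=\lfloor L/4\rfloor$ and $h=\lfloor H/18\rfloor$. Consider the two choices $(d,J_0)=(p,h)$ and $(d,J_0)=(1,kh^2)$, with
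$$m_1=\lfloor dk\log h/(2C_2)\rfloor.$$
The product $J_0m_1$ has order $pLH\log H$ for the first choice and $L^2H^2\log H$ for the second. Use the choice with the larger product, and set
$$m=\min(m_1,\lfloor n/2\rfloor),\qquad J=\min\{J_0,\lfloor n/(m+1)\rfloor\}.$$
Then $Jm\ge c\min(V,n)\ge cV$. By taking $LH$ large, we can make $m$ exceed any given constant and ensure that $e^{C_2m/d}\le h^{k/2}\le h^k/4$.

Let $t_0=-1$, and let $t_j$ be the $j(m+1)$-th order statistic of the first coordinates. Each interval $I_j=(t_{j-1},t_j)$, $j\le J$, contains $m$ observations. Given the $t_j$, these blocks are independent. In its original order, block $j$ is an i.i.d. sample from the law of $\mathbf X$ given that its first coordinate lies in $I_j$.

Let $\mathbf U_i$ consist of the first $d$ coordinates of $\mathbf X_i$, with the first rescaled affinely from $I_j$ to $(-1,1)$. By Assumption 2(a), its conditional density is at most
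$$\kappa^d\,\frac{|I_j|/2}{|I_j|/\kappa}\le\kappa^{2d}.$$

Call a block good if the event of Lemma S.3 occurs. The probability that more than half of the blocks are bad is at most $2^Je^{-\eta^2mJ/8}\le e^{-cV}$. Otherwise, the set $\mathcal I$ of indices in good blocks has size at least $cV$. This set depends only on the covariates. Conditionally on them, Hoeffding's inequality gives
$$\sum_{i\in\mathcal I}\Delta_i\ge c_2|\mathcal I|/2$$
except with probability $e^{-cV}$.

*Step 3: the network.* In each good block, apply Lemma S.3 with $y_i=v_i/4$. The resulting $\boldsymbol\alpha^\top\mathbf U_i$ is an affine function of $\mathbf X_i$. Apply Lemma S.4 to the good blocks. It gives $g\in\mathcal F(L,\lfloor H/2\rfloor)$ with $\|g\|_\infty\le1$, $g(\mathbf X_i)=0$ for $i\notin\mathcal I$, and
$$\sum_{i\in\mathcal I}|g(\mathbf X_i)-v_i|\le(8\eta+2\cdot3\eta)|\mathcal I|=14\eta|\mathcal I|.$$
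The function $f=\bar f+Mg/2$ lies in $\mathcal G(L,H)$. By (S.1),
$$S_n(f)-S_n(\bar f)\ge\sum_{i\in\mathcal I}\Delta_i-7GM\eta|\mathcal I|\ge c_2|\mathcal I|/4\ge4c_1V$$
for a suitable constant $c_1$. ∎

### A.3 Proof of the main results

**Proof of Theorem 3.1.** Choose $\bar f$ in the class defining $\epsilon$, with $\|\bar f-f^0\|^2\le\epsilon^2+1/n$. For $|x|\le1$ we have $e^x\le1+x+x^2$. Hence (S.1) gives $Ee^{-\xi_{\bar f}/G}\le1+2\|\bar f-f^0\|^2$. By Markov's inequality, with probability at least $1-e^{-t}$,
$$S_n(\bar f)\ge-G(2n\epsilon^2+2+t).\tag{S.2}$$

(a) Take $\lambda=1/(2G^3)$. By (S.1),
$$E(e^{\lambda\xi_f}-1)\le(-\lambda/G+\lambda^2G^2)\|f-f^0\|^2=-\frac{\lambda}{2G}\|f-f^0\|^2.$$
Every fit satisfies $S_n(\hat f)\ge S_n(\bar f)-V$. Lemma S.2 and (S.2), both with $t=V$, give $n\|\hat f-f^0\|^2\le C(n\epsilon^2+\gamma V)$.

(b) Set $c_0=\min(c_1,1)$ and use (S.2) with $t=c_1V/(2G)$. When $\epsilon^2\le cV/n$ and $LH$ is large, this gives $S_n(\bar f)\ge-c_1V$. By Lemma S.5, every fit then satisfies
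$$S_n(\hat f)\ge2c_1V.$$
Take $LH$ large enough that $C_1/\log\log(LH)\le c_1$. Apply Lemma S.2 with $t=V$ and $\lambda=(C_1+2)\gamma/c_1$. For every fit,
$$nE_{\mathbf Z}(e^{\lambda\xi_{\hat f}}-1)\ge\lambda c_1V-(C_1+1)\gamma V\ge V.$$
On the other hand, $E\xi_f\le0$ and $e^x-1\le x+x^2e^{|x|}$. Therefore, for every $f\in\mathcal G(L,H)$,
$$E(e^{\lambda\xi_f}-1)\le\lambda^2G^2e^{\lambda G}\|f-f^0\|^2\le e^{3\lambda G}\|f-f^0\|^2.$$
The two displays prove the claim. The failure probabilities sum to at most $4e^{-cV}$. ∎

The remaining proofs use Theorem 2.1 of Yang (2025), whose bounded-width case is due to Siegel (2023). For all sufficiently large $L$ and $H$, it approximates each member of the unit ball of $W^{\beta,\infty}([-1,1]^q)$ uniformly within $C(LH)^{-2\beta/q}$ by a network of depth $L$ and width $H$. Give the irrelevant inputs weight zero. If $f^0$ is within $r$ of $\mathcal H$, we obtain
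$$\epsilon^2\le C\{(LH)^{-4\beta/q}+r^2\}\qquad(L\ge L_0,\ H\ge H_0),\tag{S.3}$$
where we take $L_0\ge4$ and $H_0\ge36$. The approximant is bounded by $3M/2$ whenever its error bound is at most $M/2$. Otherwise $LH$ is bounded, and the zero function gives (S.3).

**Proof of Theorem 3.2.** Write $w=w_{n,p}=w_1+w_2$ for the two terms of (1.1). Under (3.1), $LH\asymp w^{-q/(2\beta)}\log^3n$ and $\log H\asymp\log n\asymp s$. Hence $\gamma\le C$, and
$$\frac{V\log n}{n}\asymp w^{-q/\beta}\frac{\log^8n}{n}+w^{-q/(2\beta)}\frac{p\log^5n}{n}=w\Big\{\Big(\frac{w_1}{w}\Big)^{1+q/\beta}+\Big(\frac{w_2}{w}\Big)^{1+q/(2\beta)}\Big\}\asymp w.$$
The pair is thus admissible for large $n$. Since $w$ decays polynomially, (S.3) gives $\epsilon^2\le Cw^2=o(V/n)$. Both parts of Theorem 3.1 apply. ∎

**Proof of Theorem 3.3.** Write $w^*=w_1^*+w_2^*$ for the two terms of (1.2), and put $\Lambda=(w^*)^{-q/(4\beta)}$. Then
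$$\frac{\Lambda^2+p\Lambda}{n}=w^*\Big\{\Big(\frac{w_1^*}{w^*}\Big)^{1+q/(2\beta)}+\Big(\frac{w_2^*}{w^*}\Big)^{1+q/(4\beta)}\Big\}\asymp w^*.\tag{S.4}$$
We also have
$$p/n\le w^*\le2(p/n)^{2\beta/(2\beta+q)}.\tag{S.5}$$

(a) By (S.4), $V\asymp nw^*\to\infty$. By (S.5), $s\le CL$, so $\gamma\le C$. By (S.3), $\epsilon^2\le C(w^*+r^2)$. If $V\le An$, apply Theorem 3.1(a). Otherwise $w^*\ge c$, and the claim follows from boundedness.

(b) We may assume $\Gamma\le s$, since (3.3) already holds for every width when $\Gamma=s$.

*Step 1: the target.* Let $l=\lceil D(w^*)^{-1/(2\beta)}\rceil$ for a large constant $D\ge1$, and put $J=l^q\asymp\Lambda^2$. Divide $[-1,1]^q$ into $J$ equal cubes with centers $\mathbf x_j$. Let $\mathcal P_{L,H}$ be the set of sign vectors at these centers produced by networks with $q$ inputs, depth $L$ and width $H$. We count zero as negative. Call an admissible pair *small* if $\log|\mathcal P_{L,H}|\le J/16$, and *large* otherwise.

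By (S.5), there are at most $(An/p)^2\le CJ^C$ admissible pairs, with constants independent of $D$. A uniform random sign vector differs from a fixed one in fewer than $J/4$ places with probability at most $e^{-J/8}$. For large $D$, a union bound therefore gives $\boldsymbol\omega\in\{\pm1\}^J$ that differs in at least $J/4$ places from every vector of every small pair.

Fix a smooth function $\chi:\mathbb R^q\to[0,1]$, supported in $(-1,1)^q$ and equal to one on $[-1/2,1/2]^q$. Define
$$f^0(\mathbf x)=a\sum_{j=1}^J\omega_j\,\chi\{l(\mathbf x_{1:q}-\mathbf x_j)\},\qquad a^2=c_3w^*/\Gamma.$$
Its Hölder norm is at most $Cal^\beta\le C\sqrt{c_3}$. Thus $f^0\in\mathcal H$ for a small constant $c_3$, chosen after $D$.

*Step 2: small pairs cannot approximate the target.* Let $f\in\mathcal F(L,H)$ for a small pair. Fix $\mathbf u\in[-1/(2l),1/(2l)]^q$ and $\mathbf x'\in[-1,1]^{p-q}$. Then $f(\cdot+\mathbf u,\mathbf x')$ is a network with $q$ inputs and the same depth and width. Hence $|f-f^0|\ge a$ at no fewer than $J/4$ of the points $(\mathbf x_j+\mathbf u,\mathbf x')$. Integrating over $\mathbf u$ and $\mathbf x'$ gives
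$$\|f-f^0\|^2\ge2^{-q-3}a^2\ge e^{-C\Gamma}w^*.$$

*Step 3: large pairs overfit.* For a large pair, Lemma S.1 with $d=q$ and $m=J$ gives
$$J\le CLH^2\min\big[L\{\log J+\log(LH)\},\ LH+\log J\big].\tag{S.6}$$
In particular $J\le C(LH)^3\log J$, so $LH\ge J^{1/4}$ when $D$ is large. This makes $LH$ as large as Theorem 3.1(b) requires.

With $D$ now fixed, (S.5) gives $s\asymp\log J$. Hence $s\le C\log(LH)\le CL\log H$. Together with (3.3), this yields
$$\gamma\le1+\frac{\min(s,H)}{\log H}+\frac{s}{L\log H}\le C\Gamma.$$
Inequality (S.6) now implies $J\le C\Gamma L^2H^2\log H$. By (S.4),
$$V\ge c(p\sqrt J+J)/\Gamma\ge cnw^*/\Gamma.$$
The zero network shows that $\epsilon^2\le a^2$. For small $c_3$, this meets the condition on $\epsilon$ in Theorem 3.1(b). Assumption 2(a) holds with $\kappa=4$. Every fit of this pair therefore has squared error at least $e^{-C\Gamma}w^*$, except with probability $4e^{-cnw^*/\Gamma}$.

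There are at most $(An)^2$ pairs, while $nw^*\ge n^{q/(2\beta+q)}$ and $\Gamma\le3+\log n$. The total failure probability thus tends to zero.

Finally, changing the sample size by a bounded factor changes $w^*$, $s$ and the bound $(An/p)^2$ only by bounded factors. After adjusting $D$ and $c_3$, one choice of $\boldsymbol\omega$ and $f^0$ serves all such sample sizes. ∎

## B Proof of the results in Section 4

**Proof of Theorem 4.1.** Condition on the half used for the nuisance estimates. Then $\hat Y$ is bounded and $E(\hat Y\mid\mathbf S)=\theta+b$, where
$$b=\Big(1-\frac{\pi^0}{\hat\pi}\Big)(\hat\mu_1-\mu_1^0)-\Big(1-\frac{1-\pi^0}{1-\hat\pi}\Big)(\hat\mu_0-\mu_0^0),\qquad\|b\|^2=O_p(\delta_N^4).$$

(a) Apply Theorem 3.3(a) to each half, with $f^0=\theta+b$ and $r=r_N+\|b\|$. Then use the triangle inequality.

(b) The coefficient of $Y$ in $\hat Y$ has absolute value at least one, so $\operatorname{Var}(\hat Y\mid\mathbf S)\ge\sigma^2$. As in the proof of Theorem 3.2, $\gamma\le C$ and $V/n\asymp w_{N,d}/\log N$. Both $\|b\|^2$ and $\epsilon^2$ are $o_p(V/n)$. Theorem 3.1 gives $\|\hat\theta^j-\theta-b\|^2\asymp V/n$, and the triangle inequality removes $b$.

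(c) Take $f^0$ from Theorem 3.3(b). Let $\mathbf S$ be uniform, $T$ a fair coin and $\varepsilon$ a symmetric sign, all independent. Put $Y(t)=tf^0(\mathbf S)+\varepsilon$.

With the true nuisance functions, the errors $g_j=\hat\theta^j-\theta$ are independent and identically distributed. Hence
$$E\|\hat\theta-\theta\|^2=\tfrac12E\|g_1\|^2+\tfrac12\|Eg_1\|^2\ge\tfrac12E\|g_1\|^2.$$
Theorem 3.3(b) bounds the right side from below. ∎

## C Proof of the results in Section 5

**Proof of Theorem 5.1.** Condition on the treatment indicators that define each training group. Its observations are then i.i.d. By overlap, its size is of order $N$ with probability tending to one.

(a) The logistic function is Lipschitz, so Theorem 3.3(a) bounds the squared errors of $\hat\nu,\hat\pi,\hat\rho$ by $O_p(w^*_{N,\bar d})$. The estimated propensity scores are at least $1/(1+e^{2M})$.

The outcome used to fit $\mu^0$ is therefore bounded. Given the training fold, $\mathbf S_1$ and $T_1=1$, its mean is
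$$\mu^0+E\{(1-\rho^0/\hat\rho)(\hat\nu-\nu^0)\mid\mathbf S_1,T_1=1\}.$$
The second term has norm at most $C\|\hat\rho-\rho^0\|$. Theorem 3.3(a) gives $\|\hat\mu-\mu^0\|^2=O_p(w^*_{N,\bar d})$. Under (5.1), all four errors are $o_p(N^{-1/4})$.

The proof of Theorem 5.3 of Zhang and Bradic (2024) establishes the stated normal limit under the following conditions:

- the outcome, the outcome regressions, and the reciprocals of the true and estimated propensity scores are bounded;
- $\operatorname{Var}(\psi)\ge c$;
- the four errors tend to zero, and $\|\hat\nu-\nu^0\|\|\hat\rho-\rho^0\|+\|\hat\mu-\mu^0\|\|\hat\pi-\pi^0\|=o_p(N^{-1/2})$.

All of these hold here.

(b) Take $f^0$ from Theorem 3.3(b), valid for sample sizes of order $N$, with $c_3$ small enough that $|f^0|\le\log2$. Let $\bar{\mathbf S}_2$ be uniform and $T_1$ an independent fair coin. Set $\operatorname{logit}\rho^0=f^0$, and let every potential outcome equal $f^0(\mathbf S_1)+\varepsilon$ for an independent symmetric sign $\varepsilon$. Then $\nu^0=\mu^0=f^0$, so the distribution belongs to the model.

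The covariates used to fit $\rho^0$ are uniform. Since $\rho^0\in[1/3,2/3]$, those used to fit $\nu^0$ have density in $[1/2,2]$ relative to the uniform law. Theorem 3.3(b) applies to both fits. The derivative of the logistic function is bounded below on $[-2M,2M]$, so the bound for the logit transfers to $\hat\rho$. Multiplying the two bounds on the norms completes the proof. ∎
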